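# The Passivity Radius of Spectral Zero Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation at spectral zeros reduces a strictly passive system to a strictly passive system of lower order. We determine, up to absolute constants, how much of the passivity radius is sure to survive. Let the given model be minimal and in normalized port-Hamiltonian form, with a system matrix of norm at most one and passivity radius at least $\delta$, where $\delta$ is small. Measure each interpolant by the radius of its most robust realization. The worst case over all such models and all selections of at most $k$ spectral zeros is of order $\delta^3/k$ for two or more ports, and of order $\delta^3/\sqrt{\min(k,1/\delta)}$ for one port. One-port systems thus admit a bound independent of the order, with sharp exponent $7/2$, and multiport systems admit none.

**Novelty statement.**

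- We bound the passivity radius of unshifted spectral zero interpolants from below, independently of the original state dimension.
- We show that the bounds are sharp simultaneously in the reduced order and in the original radius, when the latter is small.
- We show that for two ports no selection rule gives a guarantee independent of the order.

## 1 Introduction

We study real continuous-time models $\mathcal M=\{A,B,C,D\}$,
$$\dot x=Ax+Bu,\qquad y=Cx+Du,$$
with $n$ states, $m$ ports, and a strictly passive transfer function $Z(s)=C(sI-A)^{-1}B+D$.

Antoulas [1] and Sorensen [14] showed that interpolation at spectral zeros preserves passivity. Fanizza et al. [10] identified the result as a maximum entropy interpolant, and a dominance criterion for choosing the zeros was proposed in [11]. The robustness of a passive model is measured by its passivity radius [4, 12]. The natural port-Hamiltonian realization of a spectral zero interpolant has a singular dissipation matrix, and so certifies no robustness at all [5]. This led Benner, Goyal and Van Dooren [6] to interpolate a system shifted by a parameter $\xi$, which guarantees a radius of at least $\xi/2$.

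A singular dissipation matrix is a property of one realization, however. It leaves open whether the unshifted interpolant is really fragile or has only been given a poor certificate. We therefore ask: *how small can the passivity radius of a spectral zero interpolant be, when it is given its best realization?* To our knowledge, the only earlier lower bound is the value $\xi/2$ of [6], which vanishes for the unshifted method. We obtain three results, in the normalization of the abstract.

1. For any number of ports, an interpolant of order $k$ has radius at least $\delta^3/(60k)$.
2. For one port, the radius is at least a constant times $\delta^3/\sqrt{\min(k,1/\delta)}$.
3. For small $\delta$, these bounds are sharp up to constants, the first one for every $m\ge2$. In the examples, the interpolant has a pole that close to the imaginary axis.

The closest related problem we know is that of Steklov, solved in [2]. It asks how large an orthonormal polynomial on the circle can be when its weight is bounded below. Equivalently, it asks how small the real part of a maximum entropy interpolant can be. The passivity radius also involves a margin in the variable $s$, and this changes the answer. Our one-port example shares with [2] the idea of prescribing the retained and discarded parts of a system separately. We also use the classical chain matrix of interpolation theory [3, 9], and a factored Riccati residual of the kind known from low-rank solvers [7, 8].

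We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $g_*(s):=g(-s)$. The relations $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only. Section 2 states the main theorem, and Section 3 collects the identities satisfied by interpolants. The lower bounds are proved in Sections 4 and 5, and the examples are built in Section 6. Section 7 returns to the shifted method.

## 2 Passive systems and the worst-case radius

With a model we associate
$$M:=\begin{bmatrix}-A&-B\\ C&D\end{bmatrix},\qquad \mathcal W:=M+M^T,\qquad D_0:=D+D^T,\qquad \Phi(s):=Z(s)+Z^T(-s).$$
The model is *normalized port-Hamiltonian* if $\mathcal W\succeq0$. Let $\mathbb P_m(\eta,L)$ be the set of $m$-port models, of any state dimension, with
$$\mathcal W\succeq2\eta I,\qquad \|M\|\le L.$$
For a passive transfer function, define
$$\rho(Z):=\sup\{\theta\ge0:\ Z\text{ has no poles and } Z+Z^H\succeq 2\theta I\text{ in }\operatorname{Re}s>-\theta\}.$$
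This is the number $\Xi/2$ of [6]. It is the largest passivity radius, in the spectral norm, of a minimal realization of $Z$ [12]. Indeed, replacing $M$ by $M-\theta I$ destroys passivity when $\theta>\rho(Z)$. Conversely, the Kalman–Yakubovich–Popov (KYP) lemma [15], applied to $Z(s-\rho(Z))-\rho(Z)I$, gives a minimal realization with $\mathcal W\succeq2\rho(Z)I$.

The *spectral zeros* are the finite eigenvalues of the pencil
$$S(s):=\begin{bmatrix}0&A-sI&B\\ A^T+sI&0&C^T\\ B^T&C&D_0\end{bmatrix},\qquad \det S(s)=\pm\det(sI-A)\det(sI+A)\det\Phi(s).$$
A real basis $[U^T\ V^T\ W^T]^T$ of a $k$-dimensional deflating subspace satisfies
$$AV+BW=VR,\qquad A^TU+C^TW=-UR,\qquad B^TU+CV+D_0W=0. \tag{2.1}$$
Suppose that $\mathcal M$ is minimal and strictly passive, and that $R$ has its spectrum in the open right half plane. Then $-U^TV\succ0$ [14, 6]. We call
$$\hat{\mathcal M}:=\{(U^TV)^{-1}U^TAV,\ (U^TV)^{-1}U^TB,\ CV,\ D\} \tag{2.2}$$
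a *spectral zero interpolant* of order $k$, and denote its transfer function by $\hat Z$.

**Definition 1.** The number $\varrho_m(\delta,k)$ is the infimum of $\rho(\hat Z)$ over all minimal models in $\mathbb P_m(\delta,1)$ and all their spectral zero interpolants of order at most $k$.

Multiplying $M$ by a positive number multiplies $\rho(Z)$ and $\rho(\hat Z)$ by that number. The worst case over $\mathbb P_m(\eta,L)$ is therefore $L\varrho_m(\eta/L,k)$.

**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $k\ge1$,*
$$\varrho_m(\delta,k)\asymp\frac{\delta^3}{k}\quad(m\ge2),\qquad\qquad \varrho_1(\delta,k)\asymp\frac{\delta^3}{\sqrt{\min(k,1/\delta)}}.$$
*The lower bounds hold for all $0<\delta\le1$.*

## 3 Interpolants and their energy balance

It is convenient to allow arbitrary interpolation points. Let $\mathcal M\in\mathbb P_m(\eta,L)$, not necessarily minimal. Let $(W,R)$ be a real observable pair such that the eigenvalues $\lambda_1,\dots,\lambda_k$ of $R$ lie in the open right half plane. Define $V$, $Y$, $\hat X$ by
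$$AV+BW=VR,\qquad Y=CV+DW,\qquad R^T\hat X+\hat XR=W^TY+Y^TW. \tag{3.1}$$
The first two equations give
$$Z(s)W(sI-R)^{-1}=Y(sI-R)^{-1}-C(sI-A)^{-1}V, \tag{3.2}$$
so $Y$ depends only on $Z$ and $(W,R)$. With $N:=[V^T\ W^T]^T$ and $\Delta:=\hat X-V^TV$, we have
$$MN=\begin{bmatrix}-VR\\ Y\end{bmatrix},\qquad R^T\Delta+\Delta R=N^T\mathcal WN. \tag{3.3}$$
Hence $\Delta\succ0$ and $\hat X\succ0$. The *interpolant for $(W,R)$* is the model
$$\hat B=\hat X^{-1}(Y^T+W^TD),\qquad \hat A=R-\hat BW,\qquad \hat C=Y-DW,\qquad \hat D=D. \tag{3.4}$$
It satisfies
$$\hat X\hat A=-R^T\hat X+W^T\hat C. \tag{3.5}$$

Spectral zero interpolants are of this form. If (2.1) holds, computing $U^TAV$ from its first and from its second equation shows that $\hat X=-U^TV$. The third equation then turns (2.2) into (3.4). The pair $(W,R)$ is observable, because an eigenvector $c$ of $R$ with $Wc=0$ would have $Vc=0$, contrary to $-U^TV\succ0$.

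Unless stated otherwise, we choose the basis in which $\hat X=I$. Then $\|V\|\le1$.

Suppose that $sc=\hat Ac+\hat Bu$ and $y=\hat Cc+Du$, and put $v:=u-Wc$. Direct substitution gives
$$(sI-R)c=\hat Bv,\qquad y=Dv+Yc,\qquad (sI+R^T)c=Y^Tu+W^Ty, \tag{3.6}$$
and the energy balance
$$2\operatorname{Re}u^Hy=v^HD_0v+2\operatorname{Re}s\,|c|^2. \tag{3.7}$$
Taking $u=0$ shows that $\hat A$ is asymptotically stable, and then (3.7) shows that $\hat Z$ is strictly passive. An uncontrollable mode would be an eigenvalue of $R$, so there is none. By (3.5), an unobservable mode is one of the $-\lambda_j$. All other eigenvalues of $\hat A$ are poles of $\hat Z$.

For $\operatorname{Re}s\le0$ we regard $c=(sI-R)^{-1}\hat Bv$ and $u=v+Wc$ as functions of $s$ and $v$, and define
$$\tau:=\sup_{s\in i\mathbb R,\ v\ne0}\frac{|c|^2+|u|^2}{v^HD_0v}.$$

**Lemma 1.** *We have $\rho(\hat Z)\ge1/(2\tau)$.*

*Proof.* By the maximum principle, $|c|^2+|u|^2\le\tau\,v^HD_0v$ in the closed left half plane. Let $\theta=1/(2\tau)$. For $-\theta<\operatorname{Re}s\le0$, (3.7) yields
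$$\operatorname{Re}u^Hy\ge\theta|u|^2+(\theta+\operatorname{Re}s)|c|^2.$$
So $\hat A$ has no eigenvalue in this strip, and $\hat Z+\hat Z^H\succeq2\theta I$ there. The inequality extends to the right half plane by the minimum principle. ∎

## 4 A bound for any number of ports

In this section and the next we scale so that $\mathcal M\in\mathbb P_m(1,\kappa)$, with $\kappa=1/\delta$. The model $\hat{\mathcal M}$ is a spectral zero interpolant of order $k$. We first locate the spectral zeros, using the set
$$\mathcal D:=\{s:\ -\operatorname{Re}s\ge\max(1,|s|^2/\kappa^2)\}.$$

**Lemma 2.** *Outside $\mathcal D$, the matrix $sI-A$ is invertible and $Z+Z^H\succ0$. Moreover $-\lambda_j\in\mathcal D$, and hence $\operatorname{Re}\lambda_j\ge\max(1,|\lambda_j|/\kappa)$.*

*Proof.* Let $sx=Ax+Bu$, $y=Cx+Du$ and $z=(x,u)\ne0$. Then
$$\operatorname{Re}u^Hy-\operatorname{Re}s\,|x|^2=\operatorname{Re}z^HMz\ge|z|^2\ge\max(1,|s|^2/\kappa^2)\,|x|^2.$$
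If $\operatorname{Re}u^Hy\le0$, this forces $x\ne0$ and $s\in\mathcal D$, which proves the first claim. If $-\lambda_j\notin\mathcal D$, then $\Phi(\lambda_j)$ has a positive definite Hermitian part. Thus $S(\lambda_j)$ is invertible, a contradiction. ∎

We also use that $Z+Z^H\succeq2I$ and $\|(sI-A)^{-1}\|\le(1+\operatorname{Re}s)^{-1}$ for $\operatorname{Re}s>-1$. Put
$$\mathcal T(\omega):=\sum_j\frac{2\operatorname{Re}\lambda_j}{|i\omega-\lambda_j|^2},\qquad \mathcal T_0:=\sum_j\frac{2}{\operatorname{Re}\lambda_j},\qquad \ell:=\sum_j2\operatorname{Re}\lambda_j.$$
By Lemma 2, $\mathcal T(\omega)\le\mathcal T_0\le\min(2k,\ell)$.

A reduced trajectory solves the original equations up to a residual. The next lemma bounds this residual independently of all dimensions.

**Lemma 3.** *Let $E:=B-V\hat B$ and $P:=VV^T$. Then*
$$ED_0^{-1}E^T=AP+PA^T+(B-PC^T)D_0^{-1}(B-PC^T)^T. \tag{4.1}$$
*In particular, $|Ev|^2\le4\kappa^2v^HD_0v$.*

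*Proof.* With $F=VW^T$ we have $E=(B-PC^T)-FD_0$. From (3.1),
$$AP+PA^T=V(R+R^T)V^T-BF^T-FB^T=FD_0F^T-(B-PC^T)F^T-F(B-PC^T)^T.$$
This gives (4.1). Since $\|P\|\le1$ and $D_0\succeq2I$, its right hand side has norm at most $2\kappa+2\kappa^2\le4\kappa^2$. ∎

**Lemma 4.** *Let $s=i\omega$, $Ax+Bu=sx+r$, $y=Cx+Du$, and $c=(sI+R^T)^{-1}(Y^Tu+W^Ty)$. Then*
$$|c|^2+|u|^2\le\big(1+\sqrt{\mathcal T(\omega)}\big)^2\big(2\operatorname{Re}u^Hy+|r|^2\big).$$

*Proof.* Let $z=(x,u)$, $\sigma=2\operatorname{Re}u^Hy$ and $h=\mathcal W^{1/2}z+\mathcal W^{-1/2}(r,0)$. From $z^H\mathcal Wz=\sigma-2\operatorname{Re}x^Hr$ and $\mathcal W\succeq2I$, we get
$$|z|^2\le\sigma+|r|^2,\qquad |h|^2\le\sigma+|r|^2.$$
By (3.3),
$$N^T\mathcal W^{1/2}h=N^TMz+(MN)^Tz+V^Tr=(sI+R^T)(c-V^Tx).$$
Hence $c=V^Tx+H(i\omega)^Hh$, where $H(s):=\mathcal W^{1/2}N(R-sI)^{-1}$.

It remains to show that $\|H(i\omega)\|^2\le\mathcal T(\omega)$. For a vector $g$, (3.3) gives $\frac1{2\pi}\int|H(i\omega)g|^2d\omega=g^H\Delta g\le|g|^2$. Each entry of $Hg$ is a combination of the orthonormal functions
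$$\phi_j(s)=\frac{\sqrt{2\operatorname{Re}\lambda_j}}{s-\lambda_j}\prod_{l<j}\frac{s+\bar\lambda_l}{s-\lambda_l},$$
and $\sum_j|\phi_j(i\omega)|^2=\mathcal T(\omega)$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 2.** *Every spectral zero interpolant of order $k$ of a minimal model in $\mathbb P_m(1,\kappa)$ satisfies $\rho(\hat Z)\ge1/(60k\kappa^2)$.*

*Proof.* For a reduced trajectory with $s=i\omega$, put $x=Vc$. By (3.1) and (3.6), $Ax+Bu=sx+Ev$ and $y=Cx+Du$. Lemmas 3 and 4, together with (3.7), give
$$\tau\le(1+\sqrt{2k})^2(1+4\kappa^2)\le30k\kappa^2.$$
Now apply Lemma 1. ∎

## 5 An order-independent bound for one port

Let $m=1$, so that $1\le D\le\kappa$. We view $Z$ as a lossless two-port terminated by a load. The interpolant arises when this load is replaced by the constant $D$, and we estimate the resulting mismatch.

### 5.1 The discarded load

Put
$$G=\begin{bmatrix}W\\ Y\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad \Theta(s)=I_2+G(sI-R)^{-1}G^TJ.$$
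Since $G^TJG=R+R^T$, we have
$$\Theta^T(t)J\Theta(s)=J+(s+t)\,JG(tI-R^T)^{-1}(sI-R)^{-1}G^TJ,\qquad \det\Theta(s)=b(s):=\prod_j\frac{s+\bar\lambda_j}{s-\lambda_j}.$$
Thus $\Theta_*^TJ\Theta=J$. Also $\Theta^HJ\Theta\preceq J$ in the left half plane, with equality on the imaginary axis. The trajectory (3.6) with $v=1$ is $(u,y)^T=\Theta\,(1,D)^T$, and $\hat Z=y/u$.

Define the load by $(u_0,y_0)^T:=b\,\Theta^{-1}(1,Z)^T$. As $b\,\Theta^{-1}$ is the adjugate of $\Theta$, (3.2) gives
$$u_0=1+C(sI-A)^{-1}VW^T,\qquad y_0=Z-C(sI-A)^{-1}VY^T.$$
The functions $e:=y_0-Du_0$ and $a:=y_0+Du_0$ are therefore analytic outside the spectrum of $A$. Using the adjugate for $e$, and $\Theta^{-1}=J\Theta_*^TJ$ for $a$, we obtain
$$e=Zu-y=C(sI-A)^{-1}E,\qquad a=b\,(y_*+Zu_*),\qquad \Phi u=e+b\,a_*. \tag{5.1}$$

In the closed left half plane outside $\mathcal D$,
$$|a|^2-|e|^2=4D\operatorname{Re}\bar u_0y_0\ge4D|b|^2\operatorname{Re}Z>0.$$
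On the imaginary axis, $|a|^2-|e|^2=2D\Phi\ge4D$.

Next write $a=b\,u_*(\hat Z_*+Z)$. The last factor has positive real part on the axis. The factor $b\,u_*=\det(sI+\hat A)/\det(sI-R)$ has $k$ zeros and $k$ poles in the right half plane. By the argument principle, $a$ has no zeros there, and so
$$|a(s)|\ge2\sqrt D\qquad(\operatorname{Re}s\ge0). \tag{5.2}$$
Consequently $\gamma:=e/a$ is analytic outside $\mathcal D$, with $|\gamma|<1$ and $\gamma(\infty)=0$. The *mismatch* is
$$\mu:=\frac{1+|\gamma|}{1-|\gamma|}.$$

**Lemma 5.** *We have $\tau\le\sup_\omega\big(1+\sqrt{\mathcal T(\omega)}\big)^2\mu(i\omega)$.*

*Proof.* Fix $s=i\omega$. Let $K=(sI+R^T)^{-1}G^TJ$, so that $c=K(u,y)^T$ by (3.6). Put $\zeta_+=(1,Z)^T$ and $\zeta_-=(1,-\bar Z)^T$. Lemma 4 with $r=0$ gives
$$|K\zeta_+|^2+1\le(1+\sqrt{\mathcal T})^2\Phi.$$
Since $\zeta_+\zeta_+^H-\zeta_-\zeta_-^H=\Phi J$, we have
$$|K\zeta_+|^2-|K\zeta_-|^2=\Phi\operatorname{tr}(KJK^H)=\Phi\,\mathcal T\ge0.$$
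The same bound therefore holds for $\zeta_-$. By (5.1), $\Phi\,(u,y)^T=b\,a_*\zeta_++e\,\zeta_-$. Hence
$$|c|^2+|u|^2\le(1+\sqrt{\mathcal T})^2\,\frac{(|a|+|e|)^2}{\Phi}=(1+\sqrt{\mathcal T})^2\,\mu\cdot2D.\qquad∎$$

### 5.2 Estimating the mismatch

The first estimate says that the load varies slowly when $b$ is small.

**Lemma 6.** *Let $\mathcal C$ be the line $\operatorname{Re}t=-1/2$, or a circle in the open left half plane with $\mathcal D$ in its interior. For $\operatorname{Re}s\ge0$,*
$$\frac{|\gamma'(s)|}{1-|\gamma(s)|^2}\le\frac1\pi\int_{\mathcal C}\frac{|b(t)|}{|t-s|^2}\,|dt|.$$

*Proof.* Let $\psi$ be an automorphism of the unit disk with $\psi(\gamma(s))=0$, and put $g=\psi\circ\gamma$. The left hand side equals $|g'(s)|$.

Let $J_0=\operatorname{diag}(1,-1)$. There is a constant matrix $K$ with $K^HJ_0K=J$ such that $K(u_0(t),y_0(t))^T$ is proportional to $(1,g(t))^T$. Define $\tilde g(t)$ by requiring that $K\Theta(t)^{-1}(1,1)^T$ be proportional to $(1,\tilde g(t))^T$. This rational function is bounded by one in the left half plane, and hence analytic there.

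For $t\in\mathcal C$ let $Q=K\Theta(t)K^{-1}=[q_{ij}]$. Then $\det Q=b(t)$ and $Q^HJ_0Q\preceq J_0$, so $|q_{22}|^2-|q_{12}|^2\ge1$. Both $g(t)$ and $\tilde g(t)$ lie in the disk
$$\{w:\ |q_{21}+q_{22}w|\le|q_{11}+q_{12}w|\},$$
whose radius is $|\det Q|/(|q_{22}|^2-|q_{12}|^2)$. Thus $|g-\tilde g|\le2|b|$ on $\mathcal C$. Finally, Cauchy's formula gives
$$g'(s)=\pm\frac1{2\pi i}\int_{\mathcal C}\frac{g(t)-\tilde g(t)}{(t-s)^2}\,dt.\qquad∎$$

The second estimate says that the load is close to $D$ far to the right.

**Lemma 7.** *Let $r_0:=\min(\kappa^2,\ \kappa^{3/2}+\kappa^3/\ell)$. There is an absolute constant $c_0\ge1$ such that $|\gamma(s)|\le1/2$ for $\operatorname{Re}s\ge c_0r_0$.*

*Proof.* Lemma 3 gives $|E|\lesssim\kappa\sqrt D$. By (5.1) and (5.2), for $\operatorname{Re}s>0$,
$$|\gamma(s)|\lesssim\frac{\kappa^2}{\operatorname{Re}s},\qquad |\gamma(s)|\lesssim\frac{|CE|}{\sqrt D\operatorname{Re}s}+\frac{\kappa^3}{(\operatorname{Re}s)^2},$$
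where the second bound uses $s(sI-A)^{-1}=I+A(sI-A)^{-1}$. The first bound settles the case $\ell<\kappa$. For $\ell\ge\kappa$ it suffices to prove
$$|CE|\lesssim\sqrt D\,\kappa^{3/2}+\kappa^3/\ell. \tag{5.3}$$

Put $a_1:=CB-|CV|^2$. By (4.1), $(CE)^2=a_1^2+4D\,CAPC^T\le a_1^2+4D\kappa^3$. Since $\mathcal W\succeq0$, we have $|B-C^T|^2\le4D\kappa$, and so
$$a_1\ge C(B-C^T)\ge-2\sqrt D\,\kappa^{3/2}.$$
Only an upper bound on $a_1$ is still needed.

Let $f=W(sI-R)^{-1}g$ with $g$ real. By observability, $f$ can be any real strictly proper function with denominator $\det(sI-R)$. From (3.1) and (3.2), integration along the axis gives
$$\frac1{2\pi}\int(\Phi-2D)=CB,\qquad \frac1{2\pi}\int(\Phi-2D)f=-CVg,\qquad \frac1{2\pi}\int\Phi|f|^2=|g|^2.$$
Therefore
$$a_1\le CB-2CVg+|g|^2=\frac1{2\pi}\int\big[(\Phi-2D)|1+f|^2+2D|f|^2\big]\,d\omega. \tag{5.4}$$

To choose $f$, note that $\Phi-2D=2CA(s^2I-A^2)^{-1}B$. Thus
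$$|\Phi(s)-2D|\le\frac{2\kappa^3}{|s|^2-\kappa^2}\qquad(|s|>\kappa). \tag{5.5}$$
It follows that $|\lambda_j|^2\le2\Lambda^2$, where $\Lambda:=(\kappa^3/D)^{1/2}\ge\kappa$. We can therefore select a self-conjugate subset of the $\lambda_j$ for which the sum $\ell_1$ of the numbers $2\operatorname{Re}\lambda_j$ satisfies
$$\min(\ell,\Lambda)\le\ell_1\le7\Lambda.$$
Let $b_1$ be the corresponding factor of $b$. It has the realization $b_1=1+w(sI-R_1)^{-1}w^T$, where $w_j=\sqrt{2\operatorname{Re}\lambda_j}$ and $R_1$ is upper triangular with diagonal entries $\lambda_j$ and $R_1+R_1^H=w^Tw$. Here $|w|^2=\ell_1$ and $\|R_1\|\lesssim\Lambda$. Take
$$f=\frac{s(b_1-1)}{\ell_1}-1=\frac{w(sI-R_1)^{-1}R_1w^T}{\ell_1}.$$

We estimate (5.4) in three parts.

- The term $2D|f|^2$ contributes $2D|R_1w^T|^2/\ell_1^2\lesssim\kappa^3/\ell_1$.
- The other term contributes $\lesssim\kappa^3/\ell_1$ on $|\omega|\ge2\kappa$, by (5.5) and $\frac1{2\pi}\int|b_1-1|^2=\ell_1$.
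- On $|\omega|\le2\kappa$ we have $|1+f|\le4\kappa/\ell_1$. Poisson's formula gives $\int_{|\omega|\le2\kappa}\Phi\lesssim\kappa Z(\kappa)\le2\kappa^2$. The contribution is $\lesssim\kappa^4/\ell_1^2\le\kappa^3/\ell_1$.

Hence $a_1\lesssim\kappa^3/\ell_1\le\kappa^3/\ell+\sqrt D\,\kappa^{3/2}$, which proves (5.3). ∎

**Lemma 8.** *Let $q:=\exp(-\mathcal T_0/(8\kappa^2))$. For all real $\omega$,*
$$\mu(i\omega)\lesssim1+\frac{r_0}{1+\sqrt{\mathcal T(\omega)}},\qquad\qquad \mu(i\omega)\le(4\kappa)^{4q}. \tag{5.6}$$

*Proof.* Along any path, $\log\mu$ changes at a rate of at most $2|\gamma'|/(1-|\gamma|^2)$. For $\operatorname{Re}t\le0$,
$$|b(t)|^2=\prod_j\Big(1-\frac{4|\operatorname{Re}t|\operatorname{Re}\lambda_j}{|t-\lambda_j|^2}\Big)\le\exp\Big(-\sum_j\frac{4|\operatorname{Re}t|\operatorname{Re}\lambda_j}{|t-\lambda_j|^2}\Big).$$

Write $\mathcal T=\mathcal T(\omega)$ and $t=-\frac12+i(\omega+\nu)$. Since $|i\omega-\lambda_j|\ge1$, we have $|t-\lambda_j|^2\le3(1+\nu^2)|i\omega-\lambda_j|^2$. For $s=i\omega+r$ with $r\ge0$, Lemma 6 gives
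$$\frac{|\gamma'(s)|}{1-|\gamma(s)|^2}\lesssim\int_{\mathbb R}\exp\Big(-\frac{\mathcal T}{6(1+\nu^2)}\Big)\frac{d\nu}{1+\nu^2}\lesssim\frac1{\sqrt{\mathcal T}}.$$
Thus $\mu(i\omega)\lesssim\mu(i\omega+\sqrt{\mathcal T})$. The Schwarz–Pick lemma on $\operatorname{Re}s>-1$ gives $2|\gamma'|/(1-|\gamma|^2)\le(1+\operatorname{Re}s)^{-1}$. With Lemma 7 this yields
$$\mu(i\omega+\sqrt{\mathcal T})\le3\max\Big(1,\frac{1+c_0r_0}{1+\sqrt{\mathcal T}}\Big),$$
which proves the first bound.

For the second bound, take the circle $|t|^2+\kappa^2=-4\kappa^2\operatorname{Re}t$. It has center $-2\kappa^2$ and radius $r_c=(4\kappa^4-\kappa^2)^{1/2}$, and it encloses $\mathcal D$. On this circle, Lemma 2 gives
$$|t-\lambda_j|^2\le(|t|+\kappa)^2(\operatorname{Re}\lambda_j)^2\le8\kappa^2|\operatorname{Re}t|(\operatorname{Re}\lambda_j)^2,$$
so $|b|\le q$. The right hand side in Lemma 6 is then at most $2qr_c/(|s+2\kappa^2|^2-r_c^2)$. Integrating along the horizontal ray from $i\omega$ to infinity, we find
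$$\tfrac12\log\mu(i\omega)\le q\log\frac{2\kappa^2+r_c}{2\kappa^2-r_c}\le q\log(16\kappa^2).\qquad∎$$

### 5.3 The bound

**Theorem 3.** *Every spectral zero interpolant of order $k$ of a minimal model in $\mathbb P_1(1,\kappa)$ satisfies*
$$\rho(\hat Z)\gtrsim\frac1{\kappa^2\sqrt{\min(k,\kappa)}}.$$

*Proof.* Lemma 5 and the first bound in (5.6) give $\tau\lesssim1+\mathcal T_0+(1+\sqrt{\mathcal T_0})\,r_0$. We distinguish four ranges of $\mathcal T_0$, with a large absolute constant $c_1$ fixed in the last one. In the first three we bound $\tau$ and apply Lemma 1. In the last three, $k\ge\mathcal T_0/2>\kappa$.

*(i) $\mathcal T_0\le2\kappa$.* Here $\mathcal T_0\le2\min(k,\kappa)$ and $r_0\le\kappa^2$, so $\tau\lesssim\kappa^2\sqrt{\min(k,\kappa)}$.

*(ii) $2\kappa<\mathcal T_0\le24\kappa^2$.* Since $\ell\ge\mathcal T_0$,
$$\tau\lesssim\kappa^2+\kappa^{3/2}\sqrt{\mathcal T_0}+\kappa^3/\sqrt{\mathcal T_0}\lesssim\kappa^{5/2}.$$

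*(iii) $24\kappa^2<\mathcal T_0\le c_1\kappa^{9/4}$.* Now $q<1/16$, so $\mu\le(4\kappa)^{1/4}$ on the axis. Lemma 5 gives $\tau\lesssim c_1\kappa^{5/2}$.

*(iv) $\mathcal T_0>c_1\kappa^{9/4}$.* By choosing $c_1$ large, we make $\kappa^5q^{1/4}$ as small as we wish, uniformly in $\kappa\ge1$. On the axis,
$$|\gamma|\le2q\log(4\kappa)\le\tfrac12,\qquad |e|^2=2D\Phi\,\frac{|\gamma|^2}{1-|\gamma|^2},\qquad \Phi\le4\kappa^2,$$
so $|e|\lesssim\kappa^3q$. For $\operatorname{Re}s\ge-1/2$, (5.1) gives $|e|\lesssim\kappa^3$. By the three lines theorem, $|e|\lesssim\kappa^3q^{1/2}$ for $-1/4\le\operatorname{Re}s\le0$.

Let $\theta=1/(64\kappa^2)$. In the strip $-\theta\le\operatorname{Re}s\le0$ we have
$$|b|\ge\prod_j\frac{\operatorname{Re}\lambda_j-\theta}{\operatorname{Re}\lambda_j+\theta}\ge e^{-2\theta\mathcal T_0}=q^{1/4},\qquad |a_*|\ge2,\qquad |\Phi|\lesssim\kappa^2.$$
The last identity in (5.1) then gives $|u|\gtrsim q^{1/4}/\kappa^2$, and hence
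$$|Z-\hat Z|=|e/u|\lesssim\kappa^5q^{1/4}.$$
For large $c_1$, this error is at most $1/2$. Thus $\hat Z$ is analytic in the strip with $\operatorname{Re}\hat Z\ge1/2$, and $\rho(\hat Z)\ge\theta$. ∎

After rescaling, Theorems 2 and 3 give the lower bounds in Theorem 1.

## 6 Worst-case examples

We first show that the examples may use general interpolation points.

**Lemma 9.** *Let $\mathcal M$ satisfy $\mathcal W\succ2\eta I$ and $\|M\|<L$. Let $(W,R)$ be an observable pair of order $k$ with $\operatorname{Re}\lambda_j>\eta$ and $|\lambda_j|<L$. If the interpolant for $(W,R)$ has a pole $-\theta$ with $0<\theta<\min_j\operatorname{Re}\lambda_j$, then $\varrho_m(\eta/L,k)\le\theta/L$.*

*Proof.* Choose a basis in which $R$ is close to a real normal matrix with the same spectrum. Then $R+R^T\succ2\eta I$ and $\|R\|<L$. In this basis, append unobservable states to $\mathcal M$:
$$A_\varepsilon=\begin{bmatrix}A&0\\ \varepsilon W^TC&-R^T\end{bmatrix},\qquad B_\varepsilon=\begin{bmatrix}B\\ \varepsilon(Y^T+W^TD)\end{bmatrix},\qquad C_\varepsilon=[\,C\ \ 0\,]. \tag{6.1}$$
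For small $\varepsilon>0$ this model lies in the interior of $\mathbb P_m(\eta,L)$. By (3.1), it satisfies (2.1) with the pair $(W,R)$ and
$$V_\varepsilon=\begin{bmatrix}V\\ \varepsilon\hat X\end{bmatrix},\qquad U_\varepsilon=\begin{bmatrix}0\\-\varepsilon^{-1}I\end{bmatrix}.$$
Its projection (2.2) is the given interpolant.

After an arbitrarily small preliminary change of $R$, no $\lambda_j$ is an eigenvalue of the pencil of $\mathcal M$. The deflating subspace above is then the full spectral subspace of the $\lambda_j$, so it varies continuously with the model. Minimal models are dense. Hence there are minimal models in $\mathbb P_m(\eta,L)$ with a spectral zero interpolant whose matrix $\hat A$ has an eigenvalue arbitrarily close to $-\theta$. By Section 3, this eigenvalue is a pole. ∎

### 6.1 Two ports

For $g\ge2$, take
$$A=-1,\qquad B=[\,0\ \ g\,],\qquad C=\begin{bmatrix}1\\ g\end{bmatrix},\qquad D=I_2. \tag{6.2}$$
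Then $\mathcal W\succeq I$ and $\|M\|\le g+2$.

Let $k$ be odd, and let $\mathbf 1\in\mathbb R^{k-1}$ be the vector of ones. Let $R_0$ be upper triangular of order $k-1$, with entries $2$ on the diagonal and $4$ above it. With $p^2=2/(3+9/g^2)$, put
$$W=\begin{bmatrix}\sqrt2\,\mathbf 1^T&0\\0&3p/g\end{bmatrix},\qquad R=\begin{bmatrix}R_0&\sqrt2\,p\,\mathbf 1\\0&2\end{bmatrix}. \tag{6.3}$$
The matrix $R$ has a single Jordan block, and its eigenvector $e_1$ satisfies $We_1\ne0$. So the pair is observable. Equations (3.1) hold with $V=[\,0\ \ p\,]$ and $\hat X=I$, and (3.5) gives
$$\hat A=\begin{bmatrix}-R_0^T&\sqrt2\,p\,\mathbf 1\\-\sqrt2\,p\,\mathbf 1^T&-9p^2/g^2\end{bmatrix}.$$
Since $R_0+R_0^T=4\,\mathbf 1\mathbf 1^T$, we have $1-4\,\mathbf 1^T(sI+R_0^T)^{-1}\mathbf 1=\big(\frac{s-2}{s+2}\big)^{k-1}$. A Schur complement yields $\det(sI-\hat A)=(s+2)^{k-1}\psi(s)$, where
$$\psi(s)=s+\frac{9p^2}{g^2}+\frac{p^2}2\Big(1-\Big(\frac{2-s}{2+s}\Big)^{k-1}\Big).$$
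We have $\psi(0)>0$, and $\psi(-\theta)\le p^2(9/g^2-k\theta/2)$ for $0<\theta<2$. If $kg^2>9$, then $\hat Z$ therefore has a pole $-\theta$ with
$$0<\theta\le\frac{18}{kg^2}. \tag{6.4}$$

Apply Lemma 9 with $\eta=1/4$, $L=g+3$ and $g\ge4$. This gives $\varrho_2(\delta,k)\lesssim\delta^3/k$ for $\delta\le1/28$. For even $k$, use the order $k-1$. For $m>2$, add decoupled ports with unit feedthrough. This proves Theorem 1 for $m\ge2$.

The states added in Lemma 9 are nearly unobservable, and [6] advises against selecting such modes. The decay in $k$ persists, however, when there is no choice to make.

**Theorem 4.** *For every odd $k\ge19$ there is a minimal model in $\mathbb P_2(1/4,5)$, of order $k+1$, that has exactly one spectral zero interpolant of order $k$ up to similarity. This interpolant satisfies $\rho(\hat Z)\le9/(2k)$.*

*Proof.* Take $g=2$ in (6.2). Then $\Phi(2)w_0=0$ for $w_0=(1,-3)^T$. With the pair (6.3), put
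$$W'=[\,W\ \ w_0\,],\qquad R'_t=\begin{bmatrix}R&te_k\\0&2\end{bmatrix}.$$
This pair is observable at $t=0$, since $We_1$ and $w_0$ are independent. For small $t$, let $\mathcal M_t$ be the interpolant of (6.2) for $(W',R_t')$.

Consider the extension (6.1) of (6.2) by $(W,R)$. The null vector of $S(2)$ extends to a null vector of the extended pencil: pad its $U$-part with zeros, and solve the first equation of (2.1) for the new entries of its $V$-part. Thus the extension, which has order $k+1$, satisfies (2.1) with the pair $(W',R_0')$. Its projection is $\mathcal M_0$, so the two models are similar. After a fixed change of basis, $\mathcal M_t$ therefore lies in $\mathbb P_2(1/4,5)$ for small $t$.

Let $\hat X_t$ be the matrix in (3.1) for $(W',R_t')$. By (3.4) and (3.5), $\mathcal M_t$ satisfies (2.1) with $(U,V,W,R)=(-\hat X_t,I,W',R_t')$. For $t\ne0$, the matrix $R_t'$ has a single Jordan block, and hence a single invariant subspace of dimension $k$. The corresponding projection is the interpolant for (6.3), which has the pole (6.4).

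It remains to show that $\mathcal M_t$ is minimal. It is controllable by Section 3. By (3.5), an unobservable eigenvector would be proportional to $\hat X_t^{-1}e_{k+1}$, which spans the kernel of the projection. The projection would then leave the transfer function unchanged. This is impossible, because $\mathcal M_t$ has no pole with real part larger than $-1/4$, while $9/(2k)<1/4$. ∎

### 6.2 One port

For $Z=1+g^2/(s+1)$ and $(W,R)=(1,2)$, the interpolant has the pole $-6/(3+g^2)$. Lemma 9, with $B=C=g$, $\eta=1/2$ and $L=g+2$, gives $\varrho_1(\delta,1)\lesssim\delta^3$ for small $\delta$. The additional factor $\sqrt k$ needs a different construction.

**The system.** Let $k$ be odd and larger than a suitable absolute constant $k_0$. Let $\kappa\ge k$, and put
$$h=k^{-1/2},\qquad D=\frac{\sqrt k}{\kappa^2}\le h^2,\qquad z=\frac{s-1}{s+1},\qquad \chi=\Big(\frac s{s+1}\Big)^{2k}=\Big(\frac{1+z}2\Big)^{2k}.$$
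Define
$$f=\sum_{j=1}^k\pi_j(1-z^j),\qquad \pi_j=\frac{2j}k\binom{2k}{k+j}\Big/\binom{2k}k,\qquad \nu=4^k\Big/\binom{2k}k\asymp\sqrt k.$$
Then $\sum\pi_j=1$ and $\sum j\pi_j=\nu/2$. Differentiating the binomial expansion of $z^{-k}(1+z)^{2k}$ gives
$$f-f_*=\frac{2\nu}s\Big(\frac{s^2}{s^2-1}\Big)^k. \tag{6.5}$$
Finally, set
$$Z_1=h+f,\qquad Z_2=Z_1-(h-D)\chi,$$
$$\alpha=Z_1+Z_2,\qquad \beta=z^k(Z_2-Z_{1*}),\qquad Z=h\,\frac{\alpha+\beta}{\alpha-\beta}.$$
Both $\alpha$ and $\beta$ are polynomials in $z$ of degree at most $3k$, and $Z(\infty)=D$.

**Step 1: $\rho(Z/D)\gtrsim1$.** Write $t=|s+1|^{-2}$ and $w=\min(1,kt)$. For $\operatorname{Re}s=-\theta$ with $0\le\theta\le1/4$, we have $|z|^2=1+4\theta t$ and $|s/(s+1)|^2\le e^{-t/2}$. Hence (6.5) gives
$$|f-f_*|\lesssim\sqrt{kt}\,e^{-kt/4},\qquad |\chi|\le e^{-kt/2},\qquad |Z_2-Z_{1*}|\lesssim(h+\sqrt{kt})\,e^{-kt/4}. \tag{6.6}$$

Since $|f|\le2$ in the right half plane, (6.6) shows that $|f|\lesssim1$ for $\operatorname{Re}s\ge-1/4$. By Cauchy's estimate, $|f'|\lesssim1$ for $|\operatorname{Re}s|\le1/8$. Where also $kt\le1$, we have $|z|^k\lesssim1$, and the definition of $f$ gives $|f|\lesssim\sqrt{kt}$ and $|f'|\lesssim\sqrt k\,t$. Altogether,
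$$|f|\lesssim\sqrt w,\qquad |f'|\lesssim w(h+w)\qquad(|\operatorname{Re}s|\le1/8). \tag{6.7}$$

On the axis, $z=e^{i\varphi}$ with $|\varphi|\le\pi$ and $t\asymp\varphi^2$. We have $\pi_j\gtrsim k^{-1/2}$ for $\sqrt k\le j\le2\sqrt k$. For $l\ge2$ consecutive indices,
$$\sum_j(1-\cos j\varphi)\ge l-\Big|\frac{\sin(l\varphi/2)}{\sin(\varphi/2)}\Big|\gtrsim l\min(1,l^2\varphi^2).$$
Thus $\operatorname{Re}f\gtrsim w$ on the axis. Along horizontal segments of the strip, $w$ changes by a bounded factor. By (6.7), the bound $\operatorname{Re}f\gtrsim w$ therefore persists for $|\operatorname{Re}s|\le\theta_0$, with an absolute constant $\theta_0\le1/16$. In this strip,
$$\operatorname{Re}Z_1\gtrsim h+w,\qquad \operatorname{Re}Z_2\gtrsim D+w.$$

Now let $\operatorname{Re}s=-\theta$ with $0\le\theta\le\theta_0$. We have
$$|\alpha|^2=4\operatorname{Re}Z_1\operatorname{Re}Z_2+|Z_2-\bar Z_1|^2,\qquad Z_2-\bar Z_1=(Z_2-Z_{1*})+f(-s)-f(\bar s).$$
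By (6.6) and (6.7), both
$$|Z_2-Z_{1*}|\,|f(-s)-f(\bar s)|\qquad\text{and}\qquad(|z|^{2k}-1)\,|Z_2-Z_{1*}|^2$$
are $\lesssim\theta w(h+w)$. After decreasing $\theta_0$, we obtain
$$|\alpha|^2-|\beta|^2\gtrsim(D+w)(h+w).$$
As $|\beta|<|\alpha|\lesssim h+\sqrt w$ and $D\le h^2$, it follows that
$$\operatorname{Re}Z=h\,\frac{|\alpha|^2-|\beta|^2}{|\alpha-\beta|^2}\gtrsim\frac{h^2(D+w)}{h^2+w}\ge D.$$
In the right half plane $\operatorname{Re}\alpha>0$, so $|\beta/\alpha|<1$ there by the maximum principle. Thus $Z$ is analytic with $\operatorname{Re}Z\gtrsim D$ on all of $\operatorname{Re}s\ge-\theta_0$.

By the KYP lemma, $Z/D$ has a minimal realization $\{A,B,C,1\}$ with $\mathcal W\succ2\eta I$, where $\eta\in(0,\theta_0)$ is an absolute constant.

**Step 2: this realization has $\|M\|\lesssim\kappa$.** For $|s|\ge2k$, the definitions give
$$f,\ f_*=O(hk/|s|),\qquad \alpha=D+h+O(hk/|s|),\qquad \beta=D-h+O(hk/|s|). \tag{6.8}$$
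Write $\alpha-\beta=2h\,(s+1)^{-3k}\prod_{j=1}^{3k}(s-p_j)$. By Step 1, all $p_j$ lie in the left half plane. By (6.8), $|p_j|\lesssim k$ and $|\sum p_j|\lesssim k$.

The eigenvalues of $A$ are among the $p_j$, so $|\operatorname{tr}A|\lesssim k$. Since $A+A^T\preceq0$, its Frobenius norm is at most $2|\operatorname{tr}A|$. The Schur form of $A$ now gives
$$\|A\|\le\max_j|p_j|+\|A+A^T\|_F\lesssim k.$$
From (6.8) we read off the Markov parameter bound $|CB|\lesssim hk/D=\kappa^2$. From $\mathcal W\succeq0$ we get $|B-C^T|^2\le4\|A\|$. Hence
$$|B|^2+|C|^2=|B-C^T|^2+2CB\lesssim\kappa^2.$$

**Step 3: the interpolant.** Let $\Psi=z^k(Z_1+Z_{1*})$. This is a self-reciprocal polynomial in $z$ of degree $2k$ without zeros on the unit circle. It therefore has exactly $k$ zeros $\lambda_j$ in the right half plane. Since $\operatorname{Re}Z_1(\pm s)>0$ both for $|\operatorname{Re}s|\le\theta_0$ and, by (6.8), for large $|s|/k$, we have $\operatorname{Re}\lambda_j>\theta_0$ and $|\lambda_j|\lesssim k$.

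Let $(W,R)$ be a real observable pair with these eigenvalues. We claim that the interpolant of $Z$ for this pair is
$$\hat Z=h\,\frac{\hat\alpha+\hat\beta}{\hat\alpha-\hat\beta},\qquad \hat\alpha=D+Z_1,\qquad \hat\beta=z^k(D-Z_{1*}). \tag{6.9}$$

The identities (5.1) hold for every one-port interpolant. They show that the interpolant is a ratio $\hat p/\hat q$ of polynomials of degree $k$, with value $D$ at infinity, such that
$$\hat p-Z\hat q\quad\text{and}\quad\hat p_*+Z\hat q_*\quad\text{vanish at the }\lambda_j,\text{ with multiplicity.} \tag{6.10}$$
These conditions determine the ratio. For two such pairs, $\hat p_1\hat q_2-\hat p_2\hat q_1$ has degree less than $2k$ and vanishes at the $2k$ points $\pm\lambda_j$.

For (6.9), take $\hat p=h(s+1)^k(\hat\alpha+\hat\beta)$ and $\hat q=(s+1)^k(\hat\alpha-\hat\beta)$. Their ratio is $D$ at infinity. With $\Gamma=\beta/\alpha=z^k-\Psi/\alpha$, the two expressions in (6.10) equal $\pm2h(s+1)^k/(1-\Gamma)$ times
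$$\hat\beta-\Gamma\hat\alpha=\Psi\Big(\frac{\hat\alpha}\alpha-1\Big)\qquad\text{and}\qquad z^k(\hat\alpha_*-\Gamma\hat\beta_*)=\Psi\Big(1+\frac{D-Z_1}\alpha\Big),$$
respectively. This proves the claim. Dividing $Z$ by $D$ divides the interpolant by $D$.

**Step 4: the pole.** At the real point $s=-\theta$, with $0\le\theta\le\theta_0$, we have $z^k=-|z|^k$ and $|z|^k-1\ge2k\theta$. Hence
$$\hat\beta-\hat\alpha=(|z|^k-1)\big(Z_1(\theta)-D\big)+f(\theta)-f(-\theta)-2D.$$
Here $Z_1(\theta)-D\gtrsim1$ and $|f(\theta)-f(-\theta)|\lesssim\theta$. For $k\ge k_0$, the expression is thus at least $c_2k\theta-2D$ with an absolute constant $c_2>0$, and it equals $-2D$ at $\theta=0$. It therefore vanishes at some $\theta>0$ with
$$\theta\lesssim\frac Dk=\frac1{\kappa^2\sqrt k},$$
and $\theta<\theta_0$ if $k_0$ is large. At this point $\hat\alpha=\hat\beta>0$, so $-\theta$ is a pole of $\hat Z$.

Lemma 9 now gives $\varrho_1(c_3/\kappa,k)\lesssim\kappa^{-3}k^{-1/2}$ for an absolute constant $c_3>0$, whenever $k$ is odd and $k_0\le k\le\kappa$. Given a small $\delta$ and any $k$, set $\kappa=c_3/\delta$ and use the largest odd order not exceeding $\min(k,\kappa)$. If that order is below $k_0$, use the first-order example instead. This completes the proof of Theorem 1. ∎

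## 7 Consequences for the shifted method

For $0\le\xi<2\eta$, the method of [6] computes a spectral zero interpolant $\hat Z_\xi$ of the model with system matrix $M-\frac\xi2I$. It returns $\hat Z(s)=\hat Z_\xi(s+\frac\xi2)+\frac\xi2I$.

**Corollary 1.** *For a minimal model in $\mathbb P_m(\eta,L)$ and $0\le\xi<2\eta$, every shifted interpolant of order $k$ satisfies*
$$\rho(\hat Z)\ge\frac\xi2+\frac{(\eta-\xi/2)^3}{60\,kL^2}.$$
*If $m=1$, then also $\rho(\hat Z)-\xi/2\gtrsim(\eta-\xi/2)^{7/2}L^{-5/2}$. If $m\ge2$ and $\eta/L\le\delta_0$, the infimum of $\rho(\hat Z)$ over all such models, orders and selections is exactly $\xi/2$.*

*Proof.* We have $\rho(\hat Z)=\xi/2+\rho(\hat Z_\xi)$. Since $\mathcal W\succeq2\eta I$, we also have $\|M-\frac\xi2I\|\le\|M\|$. The shifted model is therefore in $\mathbb P_m(\eta-\xi/2,L)$, and Theorems 2 and 3 apply. For the last statement, add $\frac\xi2I$ to the system matrices of the worst-case examples in $\mathbb P_m(\eta-\xi/2,L-\xi/2)$, and let $k\to\infty$. ∎

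## 8 Concluding remarks

We have found the worst-case passivity radius of spectral zero interpolants, up to absolute constants, for models of small relative radius. The fragility of the unshifted method is real. The radius can be cubed already at order one, and a change of realization cannot repair this, because the loss occurs in a pole.

For one port, the further loss caused by the order stops at $\delta^{7/2}$. For several ports it does not stop, and the value $\xi/2$ guaranteed in [6] is the best bound that is independent of the order.

Theorem 1 concerns the worst selection of spectral zeros. Theorem 4 shows that the factor $1/k$ can be unavoidable for two ports. We have not determined the power of $\delta$ that the best selection can guarantee.
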